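# LexQTL: Learning Query Trees from a Near-Optimal Number of Questions about Hypothetical Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** AutoSPARQL learns a tree-shaped SPARQL query from a user's yes/no answers, but its completeness result only promises that the dialogue is finite. Later learners achieve polynomial bounds by asking about hypothetical data. In this model, we determine the worst-case number of questions up to a linear term. Our polynomial-time algorithm LexQTL learns any query tree with $s$ edges over $\sigma$ edge types from at most $s\lceil\log_2\sigma\rceil+2s+1$ correctly answered questions, and $s\log_2\sigma$ questions are necessary in the worst case. It needs no bound on size or depth. We then learn all c-acyclic conjunctive queries over relations of bounded arity with $O(s\log(s\sigma))$ questions in polynomial time, or with an optimal $O(s\log\sigma)$ questions in polynomial space. Finally, we show that a learner which only asks about existing resources and proposes query trees can need $\sigma^s-1$ interactions.

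## 1 Introduction and Motivation

Many users can recognise the answers to a query that they are unable to write. A system can exploit this by asking them about examples. Every question costs human attention, so it matters how many are needed. We first recall what existing techniques guarantee.

*Least General Generalisation:* Lehmann and Bühmann [13] introduced the QTL algorithm and the AutoSPARQL interface. Their main result (Proposition 3 there, stated without proof) concerns a set $A$ of resources in an RDF graph $G$ and a depth $d$. Given correct answers, the system finds a query tree of depth at most $d$ with result $A$, or reports that there is none. No bound is given on the number of questions, the running time or the size of the output.

*Fitting Algorithms* compute a query from given labelled examples. For $\mathcal{EL}$ concepts, the description logic counterpart of query trees, deciding whether a fitting concept exists is NP-complete at bounded depth and ExpTime-complete in general [7, 10].

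*Frontier-Based Learners* avoid this hardness by using membership questions in Angluin's sense [2]: the learner builds the data on which the user judges an example. The closest result to ours is due to ten Cate and Dalmau [4], who learn all c-acyclic conjunctive queries in polynomial time in this way. Funk, Jung and Lutz [9] adapt the method to tree queries under ontologies. These learners generalise a hypothesis up to linearly many times and minimise it, atom by atom, after each step. The resulting bounds are at least quadratic in the size $s$ of the query and at least linear in the size $\sigma$ of the vocabulary. We are not aware of an earlier bound close to $s\log\sigma$.

*LexQTL:* We use the same kind of question. Our main observation is that one question can compare the unknown query with a chosen tree in lexicographic order. The query can therefore be read off letter by letter.

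Our contributions are as follows:

- Query trees are learned in polynomial time from at most $s\lceil\log\sigma\rceil+2s+1$ correct answers about hypothetical resources (Theorem 1). This is within $3s+1$ of the worst-case optimum.
- This bound can be combined with the full guarantee of [13] (Corollary 1), and a known number of wrong answers can be tolerated (Proposition 4).
- For relations of bounded arity, the whole class of [4] is learned with $O(s\log(s\sigma))$ questions in polynomial time, and with $O(s\log\sigma)$ questions in polynomial space (Theorem 2).
- With the interactions of [13] alone, exponentially many can be necessary (Proposition 9).

Section 2 defines query trees and their codes, and Section 3 constructs the comparison questions. Section 4 presents LexQTL, and Section 5 treats acyclic patterns. Section 6 measures the algorithms against lower bounds. Sections 7 and 8 discuss related work and limitations.

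## 2 Query Trees

A graph is a finite set of triples. We fix a graph $G$, the knowledge base, which may be empty. We also fix a *vocabulary* $\Sigma$ of $\sigma\ge1$ *edge types*. An edge type is a property $p$ or a pair $(p,c)$, where $c$ is a resource or literal. Logarithms are binary, and asymptotic bounds assume $s\geq1$.

**Definition 1 (Query Tree).** A *branch* is a pair $(p,c)\in\Sigma$ or an expression $p[b_1,\dots,b_k]$, where $p\in\Sigma$, $k\ge0$ and the $b_i$ are branches. A *query tree* is a list $[b_1,\dots,b_k]$ of branches. Its *edges* are the occurrences of edge types in it, and its *depth* is their maximal nesting.

We also write $pF$ for the branch with property $p$ and list $F$.

**Definition 2 (Answers).** In a graph $H$, a triple $(u,p,v)$ *matches* the branch $(p,v)$. It matches $pF$ if $v$ satisfies $F$. A node $u$ *satisfies* a list if each member is matched by a triple with subject $u$. The set $[\![T]\!]_H$ consists of the subjects of $H$ that satisfy $T$. Two trees are *equivalent* if they have the same answers in every $H\supseteq G$.

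These are the queries of [13], whose translation to SPARQL also stops at constants.

### 2.1 Questions

A *question* consists of a graph $H\supseteq G$ and a resource $x$. All triples of $H\setminus G$ must have *fresh* subjects, which occur neither in $G$ nor in $\Sigma$. A user with target $T$ says whether $x\in[\![T]\!]_H$. If $x$ occurs in $G$, this is a question as asked by AutoSPARQL. If $x$ is fresh, we call it a *hypothetical resource*. We tacitly give a hypothetical resource one triple with an unused property, so that it is a subject.

**Definition 3 (Implication).** A branch $b$ *implies* a branch $d$, written $b\vdash d$, if one of the following holds:

1. $b=d=(p,c)$;
2. $b=(p,c)$, $d=pF$, and $c$ satisfies $F$ in $G$;
3. $b=pF'$, $d=pF$, and every member of $F$ is implied by a member of $F'$.

A *copy* of $b$ is $b$ written out as triples, with fresh resources for its variables. Below the top triple, these resources receive no other outgoing triples. Induction on $d$ gives two facts.

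- **(F1)** If $b\vdash d$ and $H\supseteq G$, then every triple of $H$ that matches $b$ matches $d$.
- **(F2)** In a question, the top triple of a copy of $b$ matches $d$ iff $b\vdash d$.

For (F2), note that only triples of $G$ are reachable from a constant.

### 2.2 Mapping Query Trees to Words

We order the alphabet $\Sigma\cup\{\#\}$ linearly, with $\#$ first, then the properties, then the pairs.

**Definition 4 (Code).** The code of a branch $(p,c)$ is the single letter $(p,c)$. Further,
$$\mathrm{code}(pF)=p\,\mathrm{code}(F),\qquad \mathrm{code}([b_1,\dots,b_k])=\mathrm{code}(b_1)\cdots\mathrm{code}(b_k)\,\#.$$
For two branches, or two lists, $\prec$ and $\preceq$ denote the lexicographic order of their codes.

No branch code is a proper prefix of another, and the same holds for list codes. Hence two lists are compared at the first member in which they differ, where a missing member counts as smallest. The code of a tree with $s$ edges has at most $2s+1$ letters.

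**Definition 5 (Normal Form).** A tree or branch is *sorted* if each list in it is non-increasing. It is *normal* if, in addition, no member of a list is implied by another member of that list.

By (F1), deleting a branch implied by a sibling preserves equivalence. Doing so exhaustively and then sorting from the leaves upwards gives a *normal form* of a tree. Neither size nor depth increases.

## 3 Operations on Query Trees

In this section, we turn lexicographic comparisons into questions.

### 3.1 Implication and Order

**Proposition 1.** *If $b$ is sorted, $d$ is normal and $b\vdash d$, then $d\preceq b$.*

*Proof.* We use induction on $d$. In Case 1 of Definition 3 we have $d=b$. In Case 2, the code of $d$ starts with a property and that of $b$ with a pair.

In Case 3, let $b=p[b_1,\dots]$ and $d=p[d_1,\dots]$ be distinct, and let $i$ be the first position at which the lists differ. If $d_i$ is missing, then $d\prec b$. Otherwise $b_l\vdash d_i$ for some $l$. We have $l\ge i$, because $d$ is normal and $b_l=d_l$ for $l<i$. By induction and sortedness, $d_i\preceq b_l\preceq b_i$. Since $d_i\ne b_i$, we get $d\prec b$. □

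### 3.2 Threshold Graphs

An *arc* is a pair $(p,v)$. Giving it to a node $u$ means adding the triple $(u,p,v)$. Whether this triple matches a branch depends only on the arc.

Let $U$ be a fresh resource with the arc $(p,U)$ for each property $p\in\Sigma$ and the arc $(p,c)$ for each pair $(p,c)\in\Sigma$. It satisfies every list. For $a\in\Sigma$, let $\mathrm{Base}(a)$ consist of those arcs of $U$ that stem from edge types smaller than $a$.

**Definition 6 (Threshold Graph).** For a non-empty sorted list $[b_1,\dots,b_j]$, let $N[b_1,\dots,b_j]$ be a fresh resource carrying copies of $b_1,\dots,b_{j-1}$ and the arcs $\mathrm{Less}(b_j)$, where
$$\mathrm{Less}((p,c))=\mathrm{Base}((p,c)),$$
$$\mathrm{Less}(p[d_1,\dots,d_k])=\mathrm{Base}(p)\cup\{(p,N[d_1,\dots,d_i])\mid 1\le i\le k\}.$$

Copies can be shared. A list with $n$ edges then needs one $N$-node per edge, at most one copy node per edge, and $U$. This amounts to $O(n(n+\sigma))$ triples, computable in polynomial time.

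**Proposition 2.** *Let $b$ be sorted and $d$ normal. Some arc of $\mathrm{Less}(b)$ matches $d$ iff $d\prec b$.*

*Proof.* The arcs of $\mathrm{Base}(a)$ match exactly the branches whose first letter is smaller than $a$. An arc $(q,c)$ may also match a branch $qF$, but then $q<(q,c)<a$. This proves the claim if $b$ is a pair.

For $b=p[b_1,\dots,b_k]$ we use induction. Write $N_j=N[b_1,\dots,b_j]$. The arcs $(p,N_j)$ can only match branches $pF$. It therefore suffices to show that a normal list $F=[d_1,\dots]$ is satisfied by some $N_j$ iff $F\prec[b_1,\dots,b_k]$. By (F2) and the induction hypothesis:

$(*)$ $N_j$ satisfies $F$ iff each member of $F$ is implied by one of $b_1,\dots,b_{j-1}$ or is $\prec b_j$.

Suppose $F\prec[b_1,\dots,b_k]$, with first difference at position $j\le k$. Then $d_i=b_i$ for $i<j$, and all remaining members are $\preceq d_j\prec b_j$. So $N_j$ satisfies $F$.

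Conversely, let $N_j$ satisfy $F$. Take the largest $i\le j$ such that $F$ starts with $b_1,\dots,b_{i-1}$. If $d_i$ is missing, we are done. Otherwise, by normality, $d_i$ is not implied by any of $b_1,\dots,b_{i-1}$. By $(*)$, two cases remain.

1. $d_i\prec b_j$. Then $d_i\prec b_i$ by sortedness.
2. $b_l\vdash d_i$ with $i\le l<j$. Then $d_i\preceq b_l\preceq b_i$ by Proposition 1, and $d_i\neq b_i$ by the maximality of $i$.

In both cases $F\prec[b_1,\dots,b_k]$. □

**Proposition 3.** *Let $X=[b_1,\dots,b_k]$ be sorted, $k\ge1$, and let $T$ be a normal tree starting with $b_1,\dots,b_{k-1}$. Then $N[b_1,\dots,b_k]$ is an answer to $T$ iff $T\prec X$.*

*Proof.* The copies match the first $k-1$ members of $T$. By (F2) and normality, they match no later member. By Proposition 2, the resource is thus an answer iff all later members are $\prec b_k$. As $T$ is sorted, this means that its $k$-th member is missing or is $\prec b_k$. □

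## 4 LexQTL Algorithm

LexQTL spells out the code of the target. Let $a_0$ be the least letter of $\Sigma$.

```
below(w, a):
    X = the query tree with code  w a # ... #
    if X is not sorted then return true
    ask whether the threshold resource N of X is an answer; return the reply

w = empty word
while w is not the code of a query tree do
    if below(w, a0) then append # to w
    else find by binary search the largest a in Σ with below(w, a) = false
         append a to w
return the query tree with code w
```
**Algorithm 1:** LexQTL.

Binary search can be replaced by the weighted search of Gilbert and Moore [11]. Given positive rational weights $w_i$ with sum $W$ on a finite ordered set, it finds item $i$ with at most $\log(W/w_i)+2$ threshold comparisons, in polynomial time.

A *predictor* $\mu$ assigns to each word a distribution of the next letter, with positive rational probabilities. We write $\mu(T)$ for the product of these probabilities along the code of $T$.

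**Theorem 1.** *Let the user answer all questions, including those about hypothetical resources, according to a query tree over $\Sigma$ with $s$ edges.*

1. *LexQTL returns a smallest equivalent tree $T$ over $\Sigma$ after at most*
$$s\lceil\log\sigma\rceil+2s+1$$
*questions. It runs in time polynomial in $s$ and $\sigma$, and each question adds $O(s(s+\sigma))$ triples to $G$.*
2. *With weighted search for a predictor $\mu$, it returns $T$ after at most $\log(1/\mu(T))+4s+2$ questions.*

*Proof.* Let $T$ be a normal form of a smallest tree equivalent to the target. The user's answers agree with $T$, which has at most $s$ edges. Let $w$ be a proper prefix of $\mathrm{code}(T)$ and $a^*$ the next letter. We claim that `below`$(w,a)$ is true iff $a^*<a$.

The tree $X$ is the least tree whose code starts with $wa$. So $a^*<a$ iff $T\prec X$. All members of $X$ except the last are spelled out in $w$, and are therefore the first members of $T$. If $X$ is sorted, Proposition 3 proves the claim.

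It remains to show that $a^*\ge a$ implies that $X$ is sorted. In this case, $X$ arises from $T$ by replacing the branch that starts at $a^*$ with the one-edge branch of type $a$, and deleting everything after it. The new branch is no larger than the old one. Going upwards, each affected list is truncated and its last member does not increase. The list thus stays sorted, and the enclosing branch does not increase either. This proves the claim.

Consequently $w$ is always a prefix of $\mathrm{code}(T)$, and $T$ is returned. Each of the at most $2s+1$ letters costs one test for $\#$. Each of the at most $s$ letters from $\Sigma$ costs at most $\lceil\log\sigma\rceil$ further tests. Every $X$ has at most $s+1$ edges, which gives the bounds on size and time. For Part 2, search over $\Sigma\cup\{\#\}$ with the weights given by $\mu$, and sum the Gilbert–Moore bound over the letters. □

### 4.1 The AutoSPARQL Guarantee

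The completeness result of [13] does not assume that the user has a tree in mind. The next statement keeps this generality. An *interaction* is a question or, as in AutoSPARQL, the inspection of a displayed result.

**Corollary 1.** *Let $G$ have $n$ resources, let $A$ be a non-empty set of them, and let $d\in\mathbb N$. Let $\Sigma$ consist of the edge types occurring in $G$. Assume that the user correctly says whether a resource of $G$ is in $A$, and whether a displayed set equals $A$. There is a procedure with the following properties.*

1. *Whatever is answered about hypothetical resources, it stops after at most $2n+1$ interactions. It returns a tree of depth at most $d$ with result $A$ if one exists, and reports failure otherwise.*
2. *Suppose that all answers follow such a tree with $s$ edges, and that $q=s\lceil\log\sigma\rceil+2s+1\le n$. Then it stops after at most $q+1$ interactions, in polynomial time, with a smallest equivalent tree.*

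*Proof.* Run LexQTL, aborting it before question $n+1$. This phase ends for arbitrary answers, since every appended letter other than $\#$ costs a question. If it yields a tree of depth at most $d$, display the result, and stop if the user confirms. Theorem 1 gives Part 2, because the output is also a normal form of the target itself: the proof of that theorem applies to every normal tree equivalent to the target.

Otherwise, ask about all $n$ resources, which determines $A$. A tree with a non-empty result only uses edge types from $\Sigma$. There are finitely many normal trees of depth at most $d$ over $\Sigma$, and we test them all. □

### 4.2 Wrong Answers

Noise is left as future work in [13]. Since our questions are comparisons, the backtracking walk of Feige et al. [6] applies.

**Proposition 4.** *Suppose that at most $e$ answers are wrong, where $e$ is known. Let the normal form of the target have $k$ branches at the root, and let $q=s\lceil\log\sigma\rceil+2s+1$. The target can be learned with at most $3(q+(k+1)(e+1)+2e)$ questions, in time polynomial in $s,\sigma,e$.*

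*Proof.* Divide LexQTL into $k+1$ stages, each of which finds the next root branch or the final $\#$. Assume that the earlier stages were correct. The current stage is a binary decision tree, possibly infinite. By Proposition 3, all its questions mean "$T\prec X$?", even after wrong answers. A node thus lies on the truthful path iff two of the answers leading to it are true: the "yes" with the least $X$ and the "no" with the greatest $X$, as far as they exist.

Attach a chain of length $e+1$ to every leaf, and walk from the root. In each step, repeat these two questions. If an answer changes, move to the parent. Otherwise move to a child, asking the question of the current node if it has one. Stop at the end of a chain.

Each downward move on a wrong chain needs a wrong answer, so the walk can only stop on the correct chain. A step without wrong answers reduces the distance to the end of that chain by one. Any other step increases it by at most one. A stage with truthful depth $q_i$ and $e_i$ wrong answers therefore takes at most $q_i+e+1+2e_i$ steps of at most three questions each. Summing over the stages gives the bound. □

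## 5 Acyclic Patterns

Query trees cannot follow edges backwards or return several columns. We now allow both, which calls for a different method.

Fix a maximal arity $\rho$. In this section, the vocabulary consists of $\sigma\ge2$ relation symbols and constants in total. The projection variables are distinct and known to the learner, and we count them among the constants. A *pattern* is a finite set of atoms. A homomorphism $h:T\to H$ fixes all constants and maps atoms to atoms. Patterns are *equivalent* if there are homomorphisms in both directions, which is the usual equivalence of conjunctive queries.

As in [4], a question presents an arbitrary pattern $H$, read as a database, and asks whether the tuple of projection variables is an answer. The reply is "yes" iff $T\to H$.

**Definition 7 (Acyclic Pattern).** The *incidence graph* of a pattern has its atoms and variables as nodes, and one edge for each occurrence of a variable in an atom. The pattern is *acyclic* if this multigraph is a forest. A *block* is the set of atoms in one connected component.

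This is c-acyclicity as used in [4]. Cycles through constants and projection variables are allowed. From now on, $T$ is an acyclic target with $s$ atoms.

**Definition 8 (Forced Subpattern).** Let $S\subseteq H$ and $h:P\to H$. A *section* of $h$ over $S$ is a homomorphism $g:S\to P$ such that $hg$ is the identity on $S$. We call $S$ *forced* in $H$ if $T\to H$ and every homomorphism $T\to H$ has a section over $S$.

Sections are injective and map variables to variables. So a forced $S$ is acyclic and has at most $s$ atoms. Sections over different blocks can be chosen independently and combined.

Our learner maintains a forced $S$ inside a larger pattern $H$, which it never minimises. Progress is measured as follows. The *image* of $h:T\to H$ consists of all constants and all values of $h$. A homomorphism $\tau:H'\to H$ is *strict* if the image of every $T\to H'$ contains two distinct terms that $\tau$ identifies.

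### 5.1 Marking

The following operation is a variant of the frontier construction in [4, Proposition 3.9].

**Definition 9 (Marking).** Let $S\subseteq H$ be acyclic. Introduce a *new* variable $\langle y,f\rangle$ for each $f\in S$ and each variable $y$ of $f$, and a new variable $\langle c\rangle$ for each constant $c$. The constants and the variables of $H$ are *old*. Let $\pi$ map $\langle y,f\rangle$ to $y$ and $\langle c\rangle$ to $c$, and fix the old terms.

An atom $\alpha$ is *excluded* if $f=\pi(\alpha)$ belongs to $S$, $\alpha\ne f$, and all new variables of $\alpha$ have the form $\langle\cdot,f\rangle$. The pattern $M(H,S)$ consists of all non-excluded atoms $\alpha$ with $\pi(\alpha)\in H$.

The atoms of $M(H,S)$ without new variables are exactly those of $H$.

**Proposition 5.** *Let $M=M(H,S)$.*

1. *Every $h:T\to H$ has a lift $\hat h:T\to M$ with $\pi\hat h=h$ and the following property. If $t$ is a variable and $\hat h(t)$ is old, then $h(t)$ is a variable. If moreover $h(t)$ lies in a block $K$ of $S$, then some section of $h$ over $K$ maps $h(t)$ to $t$.*
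2. *Let $h':T\to M$ and $h=\pi h'$. Every section of $h$ over a block of $S$ is a section of $h'$. If $\hat h(t)$ is old, then $h'(t)=\hat h(t)$.*

*Proof.* 1.) Initially, a variable $t$ of $T$ is *alive* if $h(t)$ is a variable of $S$. For an atom $f\in S$ containing $h(t)$, an *$f$-support* of $t$ is an atom $\beta\in T$ that contains $t$, satisfies $h(\beta)=f$, and has only living variables. As long as a living $t$ lacks an $f$-support for some such $f$, kill $t$ and put $\hat h(t)=\langle h(t),f\rangle$. For a variable $t$ with $h(t)=c$ constant, put $\hat h(t)=\langle c\rangle$. Elsewhere, put $\hat h=h$.

Suppose that $\hat h(\beta)$ is excluded, and let $f=h(\beta)$. Then all variables of $\beta$ were initially alive, at least one was killed, and each killed one lacked an $f$-support. But $\beta$ was an $f$-support of the first of them at the time it was killed. This contradiction shows that $\hat h$ maps $T$ into $M$.

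Now let $t$ be a surviving variable with $h(t)$ in $K$. Root the incidence tree of $K$ at $h(t)$, and map $h(t)$ to $t$. Suppose that a variable $z$ has been mapped to a survivor $t_z$ with $h(t_z)=z$, and that $f$ is a child of $z$. Choose an $f$-support $\beta$ of $t_z$. It has the constants of $f$ at the same positions, and survivors at all other positions. As $z$ occurs only once in $f$, its position holds $t_z$. Map the other variables of $f$ to the corresponding variables of $\beta$. Continuing downwards gives the required section.

2.) Let $g$ be a section of $h$ over a block $K$, and put $r=h'g$. For each variable $y$ of $K$, the value $r(y)$ is $y$ or has the form $\langle y,f\rangle$. Suppose $r(y_1)=\langle y_1,f_1\rangle$. The atom $r(f_1)$ is not excluded, and $r$ fixes constants. Hence $f_1$ contains a variable $y_2\ne y_1$ with $r(y_2)=\langle y_2,f_2\rangle$ and $f_2\ne f_1$. Repeating this yields an infinite walk $y_1,f_1,y_2,f_2,\dots$ without backtracking in a finite tree, which is impossible. So $h'g$ is the identity.

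Finally, let $t$ be a variable with $\hat h(t)$ old. If $h(t)$ lies outside $S$, it is its own only preimage under $\pi$, so $h'(t)=h(t)$. Otherwise $t=g(h(t))$ for a section $g$ by Part 1, and again $h'(t)=h(t)$. □

### 5.2 Extension and Splitting

An atom $e\notin S$ is a *chord* if two of its positions hold the same variable, or variables of the same block of $S$. A homomorphism *uses* $e$ if it maps some atom to $e$.

**Proposition 6.** *Let $S$ be forced in $H$ and $H\setminus S=\{e_1,\dots,e_m\}$. Put $M_i=M(H,S)\setminus\{e_1,\dots,e_i\}$, and let $j\in\{0,\dots,m\}$ be maximal with $T\to M_j$.*

1. *$S$ is forced in $M_j$.*
2. *If $j=m$ and $T\not\to S$, then $\pi:M_j\to H$ is strict.*
3. *If $j<m$, then every $T\to M_j$ uses $e=e_{j+1}$. If $e$ is not a chord, then $S\cup\{e\}$ is forced in $M_j$.*

*Proof.* The index $j$ exists because $H\subseteq M_0$. Let $h':T\to M_j$ and $h=\pi h'$.

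1.) The map $h$ has a section over $S$. By Proposition 5(2), it is a section of $h'$.

2.) Every atom of $M_m\setminus S$ contains a new variable. As $T\not\to S$, the image of $h'$ contains a new variable $v$. It also contains $\pi(v)$, which is a constant or a variable of the forced pattern $S$.

3.) The first claim is the maximality of $j$. By Proposition 5(2), every atom of $H$ used by $\hat h$ is used by $h'$. So $\hat h$ also maps $T$ into $M_j$, and $\hat h(\beta)=e$ for some $\beta\in T$.

By Proposition 5(1), $\beta$ has the constants of $e$ at the same positions. For each variable $y$ of $e$, let $t_y$ be the variable of $\beta$ at its position. Since $e$ is not a chord, $t_y$ is well defined, and each block of $S$ contains at most one such $y$. For a block containing $y$, choose a section of $h$ with $y\mapsto t_y$. For the other blocks, choose any section. Map each variable $y$ of $e$ outside $S$ to $t_y$. Together, these choices define a homomorphism $S\cup\{e\}\to T$. By Proposition 5(2), it is a section of $h'$. □

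Chords are handled by a two-fold cover, similar to the cycle doubling in [4, 8].

**Proposition 7.** *Let $S$ be forced in $H$, and let $e$ be a chord used by every $T\to H$. With at most one question and in polynomial time, one can compute a pattern $H'$, a copy $S'$ of $S$ forced in $H'$, and a strict homomorphism $H'\to H$. The number of terms grows by $O(s+\sigma)$.*

*Proof.* Fix two positions witnessing that $e$ is a chord. If they hold the same variable $y$ outside $S$, let $Y=\{y\}$. Otherwise, let $Y$ be the variable set of their block $K$.

Replace each $y\in Y$ by two variables $y^0,y^1$, and let $\delta$ erase the superscripts. Let $D$ consist of all atoms $\alpha$ over the resulting terms such that $\delta(\alpha)\in H$ and:

- if $\delta(\alpha)\in S$, all superscripts in $\alpha$ agree;
- if $\delta(\alpha)=e$, the two fixed positions have different superscripts.

Any $T\to H$ lifts to $D$. To see this, choose superscripts while traversing the incidence forest of $T$. When an atom is reached, its variables are distinct and at most one of them has been treated, so its constraint can be met.

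Let $Y^i$, $S^i$ and $K^i$ be the copies with superscript $i$. Consider any $h:T\to D$, and a section $g$ of $\delta h$ over $S$. Since blocks are connected, $hg$ uses only one superscript. So $h$ has a section over $S^0$ or over $S^1$.

Moreover, $h$ uses a preimage of $e$, so its image meets both $Y^0$ and $Y^1$. If $Y$ belongs to a block, the image also contains all of $Y^0$ or all of $Y^1$. In either case, it contains $y^0$ and $y^1$ for some $y$. Hence $\delta$ is strict.

If $Y$ lies outside $S$, return $(D,S)$. Otherwise, let $D'$ be $M(D,K^1)$ without the atoms that contain a variable of $Y^1$. Ask whether $T\to D'$.

*The answer is no.* For every $h:T\to D$, the lift $\hat h$ takes a value in $Y^1$. By Proposition 5(1), $h$ has a section over $K^1$. The other blocks of $S^1$ are shared with $S^0$, so $h$ has sections over them too. Return $(D,S^1)$.

*The answer is yes.* Let $h':T\to D'$. By Proposition 5(2), $\pi h'$ has no section over $K^1$, because $h'$ avoids $Y^1$. So $\pi h'$ has a section over $S^0$. Each variable of $S^0$ is its own only preimage under $\pi$, so this is a section of $h'$. Return $(D',S^0)$. The map $\delta\pi$ is strict because $\delta$ is. □

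### 5.3 The Learner

```
H = all atoms over the constants and one variable;  S = ∅
while the user denies T → S do
    find the index j of Proposition 6 by binary search;  H = M_j
    if j < m then
        if e_(j+1) is not a chord then add e_(j+1) to S
        else replace (H, S) by the pair from Proposition 7
return S
```
**Algorithm 2:** Learner for acyclic patterns.

**Theorem 2.** *Fix the maximal arity $\rho$. Let the user answer questions on arbitrary patterns correctly for an acyclic target with $s$ atoms over a known vocabulary of size $\sigma\geq2$. Without knowing $s$, one can learn a smallest equivalent pattern*

1. *with $O(s\log(s\sigma))$ questions in polynomial time, or*
2. *with $O(s\log\sigma)$ questions of polynomial size in polynomial space.*

*Proof.* 1.) Initially $T\to H$, so $S=\emptyset$ is forced. By Propositions 6 and 7, $S$ remains forced. Every round gives a homomorphism from the new $H$ to the previous one. Either $S$ grows, which happens at most $s$ times, or this homomorphism is strict.

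After any number of rounds, take a homomorphism from $T$ to the current $H$, and compose it with these maps back to the start. Its image never grows, and it shrinks at every strict map. Every image consists of the constants and at most $\rho s$ variables. So at most $\rho s$ rounds are strict, and there are at most $(\rho+1)s$ rounds in total.

Each round adds $O(s+\sigma)$ terms. All patterns therefore have $O(s(s+\sigma))$ terms and $(s\sigma)^{O(1)}$ atoms. A round takes polynomial time and $O(\log(s\sigma))$ questions.

At the end we have $T\to S$, and $S\to T$ because $S$ is forced. If $T'$ is equivalent to $T$, a composition $T\to T'\to S\subseteq H$ has a section over $S$. This embeds $S$ into $T'$, so $S$ is smallest.

2.) We only change the search for $j$. An acyclic pattern with at most $u$ atoms can be written with $O(u)$ letters from an alphabet of size $\sigma+O(1)$. To do so, traverse its incidence forest and write each atom as its relation symbol followed by its arguments. An argument is a constant, a mark for the parent variable, or a bracketed list of child atoms. Call these words the *$u$-candidates*. Their number is $C_u\le\sigma^{O(u)}$.

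Start with $u=1$. Before each search, double $u$ until some $u$-candidate agrees with all answers so far. Thus $u<2s$. Let $W$ count the agreeing candidates, and let $W_i$ count those for which the search would give index $i$. These numbers can be computed in polynomial space by enumeration. Use Gilbert–Moore search with the weights $W_i+1/(m+1)$. It always finds the correct $j$.

If $W_j\ge1$, the search costs at most $\log(W/W_j)+3$ questions and leaves $W_j$ candidates. For fixed $u$, these logarithms telescope to at most $\log C_u$. If $W_j=0$, the search costs at most $\log C_u+O(\log(s\sigma))$ questions, and this happens at most once for each $u$. There are $O(s)$ rounds, so the total is
$$O(s)+\sum_{u=1,2,4,\dots;\ u<2s}O\big(u\log\sigma+\log(s\sigma)\big)=O(s\log\sigma).\qquad\square$$

## 6 Evaluation

Our evaluation is analytical. We compare the algorithms with lower bounds for deterministic learners of unlimited computing power.

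**Proposition 8.** *Let $\Sigma$ consist of $\sigma\ge2$ properties.*

1. *Learning query trees with $s$ edges up to equivalence requires $s\log\sigma$ yes/no questions in the worst case, whatever their form.*
2. *If up to $e$ answers can be wrong and $k\le\sigma$, then every learner for query trees asks at least $k(e+1)$ questions, in the sense of Section 2.1, on the target $[p_1[\,],\dots,p_k[\,]]$ with distinct properties $p_i$.*

*Proof.* 1.) There are $\sigma^s$ paths with $s$ edges. They are pairwise inequivalent, since the root of a copy of one satisfies no other. They must therefore reach different leaves of the learner's decision tree.

2.) Call the target $T$, and let $T_i$ omit its $i$-th branch. A question distinguishes $T$ from $T_i$ only if its resource has all of $p_1,\dots,p_k$ except $p_i$. This holds for at most one $i$. If the truthful run on $T$ contains at most $e$ such questions for some $i$, it is also an admissible run on $T_i$, and the learner fails. □

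Theorem 1 is thus within $3s+1$ questions of the optimum, in the worst case over vocabularies of size $\sigma$. The same paths show that Theorem 2(2) is optimal up to a constant factor for $\rho\ge2$ and $\sigma\ge3$. The product $ke$ in Proposition 4 is also unavoidable.

It remains to justify hypothetical resources. The next result uses a standard adversary argument [2].

**Proposition 9.** *For $s\geq2$ and a set $\Sigma$ of $\sigma\ge2$ properties, there is a graph $G$ with the following property. Consider a learner that may only ask about resources of $G$ or propose query trees, and that receives a misclassified resource after each wrong proposal. In the worst case, it needs $\sigma^s-1$ interactions to find a tree with the same result on $G$ as a target path with $s$ edges.*

*Proof.* Let $G$ be a disjoint union of trees. For each word $w\in\Sigma^s$, there is a root $r_w$ with one path for each word of $\Sigma^s\setminus\{w\}$. A further root $z$ has one path for each word of $\Sigma^{s-1}$. The path query spelling $w$ returns exactly the $r_v$ with $v\ne w$.

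The adversary answers "yes" for all $r_v$ and "no" for all other resources. If a proposed tree misses some $r_v$, the adversary returns this resource. Otherwise the tree contains no constant, since the components are disjoint, and uses only properties from $\Sigma$. Its depth is below $s$, since a root path spelling $w\in\Sigma^s$ would exclude $r_w$. So $z$ is among its answers, and the adversary returns $z$.

Each interaction rules out at most one target. After fewer than $\sigma^s-1$ interactions, two targets with different results remain. □

On this graph, LexQTL with vocabulary $\Sigma$ asks $O(s\log\sigma)$ questions. With the vocabulary of all edge types of $G$, it asks $O(s^2\log\sigma)$.

## 7 Related Work

Section 1 compared the guarantees of earlier learners. Here we describe where our techniques come from.

Sorted codes are a classical canonical form for trees [1]. Structures that admit everything not containing a given tree are known as duals [14], and small duals of $\mathcal{EL}$ concepts are constructed in [5]. Our threshold graphs are related to these, but represent an entire initial segment of a linear order, which is what permits binary search. Weighted search is due to Gilbert and Moore [11], and the walk in Proposition 4 to Feige et al. [6].

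In Section 5, the variables $\langle y,f\rangle$ and the argument about walks without backtracking come from ten Cate and Dalmau [4], who build on Nešetřil and Tardif [14]. The killing process is arc consistency. Measuring progress by the number of variables is also used in [4, 8]. Our addition is the forced subpattern. It preserves what has been learned across rounds, so that one binary search replaces a complete minimisation.

The learners in [8, 9] handle ontologies, which we do not. Amoth, Cull and Tadepalli [3] learn unordered tree patterns under injective matching, a different semantics from that of SPARQL. Zhou et al. [15] characterise when labels from a finite pool achieve the cost of coding up to an additive constant. Theorem 1(2) instead synthesises examples and has linear overhead. Hardness of learning existential conjunctive concepts from given examples goes back to Haussler [12].

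## 8 Discussion and Conclusions

*Efficiency:* For query trees, a near-optimal number of questions is achieved in polynomial time. For acyclic patterns, our polynomial-time bound is optimal up to a constant factor when $\sigma\ge s^{\varepsilon}$ for a fixed $\varepsilon>0$. For smaller vocabularies it can be off by a factor of $\log s$, which we remove only in polynomial space.

*Background Knowledge:* The natural language filter of [13] discards edges and thereby loses completeness. By Theorem 1(2), such information can be used as a predictor. It then affects the number of questions but never the result.

*Usability:* The user must be able to judge hypothetical resources, and their descriptions grow with the vocabulary. Our bounds concern the worst case. We ran no experiments and do not claim to improve on the small average numbers of examples observed in [13].

*Overall:* With correctly answered questions about hypothetical resources, the worst-case cost of learning a query tree is $s\log\sigma+\Theta(1)\cdot\theta s$ for some bounded $\theta\geq0$; precisely, it lies between $s\log\sigma$ and $s\log\sigma+3s+1$ questions. The upper bound is attained in polynomial time and is compatible with the completeness guarantee of AutoSPARQL.
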